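# Gaussian Solid Harmonic Scattering Determines Every Real, Exponentially Decaying Signal on ℝ³ up to Isometry and Sign

Claude

*Autonomous unpublished manuscript*

**Abstract**

We prove that the nonwindowed scattering transform built from the Gaussian solid harmonic wavelets of any one degree $\ell\ge1$ determines every real, exponentially decaying signal on $\mathbb R^3$, up to isometry and sign. The data are the $\mathbf L^2$ coefficients of all finite depths along increasing dyadic scales. The theorem extends to dimensions four and five and fails from dimension six on. In every dimension $n\geq 3$, a nonnegative signal of this kind whose covariance matrix has distinct eigenvalues is determined among the nonnegative ones. For finite systems of positive charges, one layer suffices if all even exponents are used.

## 1 General Notation

Throughout, $n\ge3$, and $\mathbb S$ is the unit sphere of $\mathbb R^n$ with surface measure $d\omega$. A nonzero vector is written $\xi=\rho\omega$ with $\rho>0$ and $\omega\in\mathbb S$. The symbols $\nabla$ and $\Delta$ denote the gradient and Laplacian of $\mathbb S$, and $\Gamma(P,Q):=\nabla P\cdot\nabla Q$. Their Euclidean versions are $\partial$ and $\Delta_{\mathbb R^n}$. For a function $b$ of $\rho$ alone, $b':=\rho\,db/d\rho$. We put $G_t(x):=(2\pi t)^{-n/2}e^{-|x|^2/2t}$ and $G_0:=\delta_0$.

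## 2 Introduction

The scattering transform of [13] alternates wavelet convolutions with a modulus, and its nonwindowed form [6] keeps one norm from each path. The authors of [9] made it invariant under Euclidean isometries by using solid harmonic wavelets, and regressed molecular energies on the coefficients. The author of [1] extended the construction to every dimension $n\ge3$ and every finite depth, and studied its invariance and its stability to deformations.

Invariance and stability do not say what the transform retains. To regress an arbitrary invariant property, one needs *completeness*: noncongruent inputs must have different coefficients. This often fails. The first $\mathbf L^2$ layer sees only the distribution of pair distances. That distribution determines generic point clouds and Gaussian mixtures [3, 4], but not all of them [20]. Distance-based graph networks are incomplete [18], as are atom-centered correlations of up to seven neighbors [7].

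Complete architectures such as [8] concern finite point clouds and have adjustable weights. Wavelet phase retrieval [14] starts from the whole modulus function and not from its norm. We know of no earlier completeness theorem for solid harmonic scattering.

## 3 Our Contributions

Our main result, Theorem 7, is that the transform of [1], with the Gaussian wavelets of [9] and with all finite depths, is complete on real, exponentially decaying signals for $3\le n\le5$. No genericity is assumed of the signal or the wavelet. Theorem 6(ii) and Example 1 treat higher dimensions, and Theorem 9 is a one-layer result for molecules.

The difficulty is that the filter is fixed, different channels are never combined, and each path returns one number. We show that a layer at large scale acts on the cumulant generating function as a radial shift plus a small nonlinear differential operator. The quantities determined by scattering are therefore stable under a Lie algebra of vector fields. Brackets in this algebra supply the missing interactions between channels.

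Several ideas come from elsewhere. Differentiating an output along available vector fields is the observability method of control theory [11]. Our bracket calculation is modeled on Lie conformal algebras [12]. Large-scale moment expansions were used for wavelet uniqueness in [2]. Lemma 5 concerns the Laplacian algebras of [16], and its proof uses the methods of [10, 19] and of Cartan (see [5]). Example 1 is built on Cartan's isoparametric quartic, whose quotient has an isometry that does not lift [15, Remark 2].

## 4 Background and Basic Properties

### 4.1 Hyperspherical Harmonics

Let $\Pi_m$ be the projection onto spherical harmonics of degree $m$. Define
$$L:=\frac{\Delta}{n-1},\qquad \theta:=L(L+1).$$
Their eigenvalues in degree $m$ are $L_m=-m(m+n-2)/(n-1)$ and $\theta_m=L_m(L_m+1)$. Thus $L_0=0$, $L_1=-1$, and $0=\theta_0=\theta_1<\theta_2<\cdots$.

Fix $\ell\ge1$ and a real orthonormal basis $\{Y_{\ell,m}\}_m$ of the harmonics of degree $\ell$. Set $\Lambda:=\ell(\ell+n-2)$. Let $H(x)$ be the vector with entries $|x|^\ell Y_{\ell,m}(x/|x|)$, rescaled so that $|H(x)|=|x|^\ell$. The addition theorem states that
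$$H(x)\cdot H(y)=|x|^\ell|y|^\ell\,p_\ell\Big(\frac{x\cdot y}{|x||y|}\Big),\tag{1}$$
where the Gegenbauer polynomial $p_\ell$ has value $1$ and slope $\Lambda/(n-1)$ at $1$. The right side is a polynomial in $|x|^2$, $|y|^2$ and $x\cdot y$.

### 4.2 Signals and Solid Harmonic Wavelets

A *signal* is a real Borel measure $\mu$ with $\int e^{a|x|}\,d|\mu|<\infty$ for some $a>0$, called a *rate*. A *density* is a nonzero, nonnegative signal, so point charges are allowed. Two signals are *congruent* if they agree up to sign after an isometry of $\mathbb R^n$, reflections included.

The Laplace transform $\mathcal L\mu(\xi):=\int e^{\xi\cdot x}d\mu(x)$ is analytic for $|\xi|<a$ and determines $\mu$. For a density we put $K_\mu:=\log\mathcal L\mu$.

The wavelets of [9] are
$$\psi_{\ell,m}(x)=G_1(x)\,|x|^\ell\,Y_{\ell,m}(x/|x|),\qquad \psi_{j,\ell,m}(x)=2^{-nj}\psi_{\ell,m}(2^{-j}x).$$

## 5 Solid Harmonic Nonwindowed Scattering

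### 5.1 The Scattering Coefficients

Following [1], and omitting the fixed degree from the notation, set
$$\sigma_j\mu:=\Big[\sum_m|\mu*\psi_{j,\ell,m}|^2\Big]^{1/2},\qquad S_2^k\mu(j_1,\dots,j_k):=\|\sigma_{j_k}\cdots\sigma_{j_1}\mu\|_2^2 .$$
By (1), $\sigma_j$ commutes with isometries, so congruent signals have the same coefficients.

Since $H$ is harmonic, $H(\partial)G_t(x)=H(-x/t)G_t(x)$. Hence $\sigma_j$ is a positive constant times $U_{4^j}$, where
$$U_t\mu:=|H(\partial)(G_t*\mu)|.$$

We write $\mu\sim\nu$ if there is a $J$ such that $S_2^k\mu(j_1,\dots,j_k)=S_2^k\nu(j_1,\dots,j_k)$ for all $k\ge1$ and all $J<j_1<\dots<j_k$. In that case $U_{4^j}\mu\sim U_{4^j}\nu$ for all large $j$. If $\mu\ne0$, then $U_t\mu$ is a density with the same rate as $\mu$.

**Lemma 1.** *If $\mu\sim\nu$ and both have rate $a$, then for $0\le r<a$,*
$$\int_{\mathbb S}\mathcal L\mu(r\omega)\,\mathcal L\mu(-r\omega)\,d\omega=\int_{\mathbb S}\mathcal L\nu(r\omega)\,\mathcal L\nu(-r\omega)\,d\omega .$$

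### 5.2 One Layer at Large Scale

For a smooth function $K(\xi)$, define
$$D:=\rho\partial_\rho+L,\qquad u_i:=D^iK,\qquad C(P,Q):=PQ+\frac{\Gamma(P,Q)}{n-1}.$$
Let $\nabla_0^2$ be the trace-free Hessian on $\mathbb S$. Set $Z:=Z_0+Z_1+Z_2$, where
$$
\begin{aligned}
Z_0&:=-\theta u_0+\frac{|\nabla_0^2u_0|^2+|\nabla(L+1)u_0|^2}{n-1},\\
Z_1&:=-\frac{2}{n-1}\,\Gamma\big(u_1,(L+1)u_0\big),\\
Z_2&:=u_2+C(u_1,u_1).
\end{aligned}
$$

**Lemma 2.** *Let $\mu$ be a density of rate $a$, let $K=K_\mu$, and let $h=1/t$. As $t\to\infty$,*
$$K_{U_t\mu}=K+\tfrac t2\rho^2+\ell\log\rho+hX_1+h^2X_2+h^3X_3+O(h^4),\tag{2}$$
*with all derivatives, locally uniformly on $0<\rho<a$. Here*
$$X_1=b_1,\qquad X_2=b_2-\tfrac\Lambda2\rho^{-4}u_1,\qquad X_3=b_3+\tfrac\Lambda2\rho^{-6}(Z+c\,u_1),$$
*and the radial functions $b_i$ and the constant $c$ depend only on $n$ and $\ell$.*

## 6 Quantities Determined by Scattering

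### 6.1 A Lie Algebra of Vector Fields

A *feature* is an operator $K\mapsto P[K]$ built from constants and $u_0,u_1,\dots$ by sums, products and $L$. Features are closed under $\Gamma$, because $2\Gamma(P,Q)=\Delta(PQ)-P\Delta Q-Q\Delta P$. By Bochner's formula, $Z$ is a feature. A linear or bilinear operator is *tangential* if it is built from $L$ and products, with features as coefficients.

A *field* is a finite sum of terms $bP$, where $P$ is a feature and $b\in C^\infty(0,\infty)$ is a function of $\rho$. We view fields as vector fields on the space of functions $K$. Their bracket is
$$[X,X^*]=dX^*[X]-dX[X^*],$$
where $d$ is the derivative with respect to $K$.

An *observable at radius $r$* is a finite sum of functionals
$$I(K)=\int_{\mathbb S}e^{K(r\omega)+K(-r\omega)}\,P[K](r\omega)\,Q[K](-r\omega)\,d\omega$$
with features $P,Q$. Its derivative $XI:=dI[X]$ along a field is again an observable. Let $\mathcal O_r$ be the space of observables such that
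$$I(K_\mu+s\rho^2)=I(K_\nu+s\rho^2)$$
for all $s\in\mathbb R$ and all densities $\mu\sim\nu$ with a rate larger than $r$. Define
$$\mathfrak g:=\{X:\ X\mathcal O_r\subset\mathcal O_r\text{ for all }r>0\},\qquad \mathcal F:=\{P:\ bP\in\mathfrak g\text{ for all }b\}.$$
Then $\mathfrak g$ is a Lie algebra of fields, and $\mathcal F$ is a vector space of features.

By Lemma 1, the observable with $P=Q=1$ lies in $\mathcal O_r$. Differentiating it along $P\in\mathcal F$ shows that
$$\int_{\mathbb S}e^{K(\rho\omega)+K(-\rho\omega)}P[K](\rho\omega)\,d\omega\quad\text{is the same for }K=K_\mu\text{ and }K=K_\nu,\tag{3}$$
whenever $\mu\sim\nu$ are densities and $\rho$ is small.

The next two lemmas show that $\mathcal F$ is large. Put
$$C^\flat(P,Q):=L\,C(P,Q)-C(LP,Q)-C(P,LQ).$$

**Lemma 3.** *The space $\mathcal F$ contains $1$, $u_1$, $Z_1$, $Z_2$ and $C^\flat(u_1,u_1)$. It also contains a feature $V$ that is the sum of $\theta u_0$ and a quadratic expression in $u_0$.*

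**Lemma 4.** *The space $\mathcal F$ is closed under the four operations*
$$\mathcal DP:=DP+C(u_1,P),\qquad \Theta P=\theta P+\cdots,$$
$$C^\flat(P,Q),\qquad B(P,Q)=\Gamma\big(P,(L+1)Q\big)+\cdots.$$
*The omitted terms are fixed tangential operators whose coefficients depend only on $u_0$ and vanish when $u_0=0$.*

### 6.2 Laplacian Algebras

The required rotation comes from the following lemma. Operations on pairs are componentwise.

**Lemma 5.** *Let $\mathcal A$ be an algebra of pairs $(P,\tilde P)$ of polynomial functions on $\mathbb S$. Suppose that $\mathcal A$ contains $(1,1)$, is closed under $\Delta$, and satisfies $\int P=\int\tilde P$ for every pair. Let $d$ be the transcendence degree of the algebra of first components. If $n\le5$ or $d=n-1$, then there is $O\in O(n)$ with $P=\tilde P\circ O$ for every pair.*

## 7 Completeness Properties

### 7.1 General Signals

**Theorem 6.** *Let $\mu\sim\nu$ be densities. Then $\mu$ and $\nu$ are congruent if either (i) $3\le n\le5$, or (ii) the covariance matrix of $\mu$ has $n$ distinct eigenvalues.*

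**Theorem 7.** *Let $3\le n\le5$, $\ell\ge1$ and $J\in\mathbb Z$. Two real, exponentially decaying measures $\mu,\nu$ on $\mathbb R^n$ satisfy*
$$S_2^k\mu(j_1,\dots,j_k)=S_2^k\nu(j_1,\dots,j_k)\quad\text{for all }k\ge1\text{ and }J<j_1<\dots<j_k$$
*if and only if they agree up to an isometry and a sign.*

Consequently, multilinear regression as in [9] is universal once its order and the scattering depth may grow.

**Corollary 8.** *Let $3\le n\le5$. Consider the real measures supported in a fixed closed ball and with a fixed bound on total variation, under the weak-∗ topology. On this set, every continuous, congruence-invariant function is a uniform limit of polynomials in finitely many scattering coefficients.*

Indeed, the set is compact. The first layer is continuous into $\mathbf L^2$ by dominated convergence, and later layers are Lipschitz on $\mathbf L^2$. So Theorem 7 and the Stone–Weierstrass theorem apply.

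**Example 1.** Let $n\ge6$ and write $x=(a,b,c)\in\mathbb R^3\times\mathbb R^3\times\mathbb R^{n-6}$. Define
$$P(x)=8|a\times b|^2-(|a|^2+|b|^2)^2,\qquad f_\pm(x)=\big(|x|^4\pm P(x)\big)e^{-|x|^2}.$$
The densities $f_+$ and $f_-$ are not congruent, yet their coefficients agree for all depths, scales and degrees.

### 7.2 Molecules

A *molecule* is a finite sum $\sum_az_a\delta_{x_a}$ with distinct points and $z_a>0$. The descriptors of [9] allow the exponent of the norm to vary, and for molecules this can replace depth.

**Theorem 9.** *Fix $n\geq3$, $\ell\ge1$ and $s\ge0$. If two molecules $\mu,\nu$ satisfy*
$$\|\sigma_j(G_s*\mu)\|_q=\|\sigma_j(G_s*\nu)\|_q$$
*for all $j\ge0$ and all even integers $q\ge2$, then they are congruent.*

## 8 Future Work

Theorem 7 uses unbounded depth and gives no quantitative inverse estimate. We do not know whether a fixed depth suffices. Our proof does not cover $n=2$, or non-Gaussian profiles such as the one in [1, Example 1].

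## A Proof of Lemma 1

The function $\Phi(r)=\int_{\mathbb S}\mathcal L\mu(r\omega)\mathcal L\mu(-r\omega)\,d\omega$ is holomorphic for $|\operatorname{Re}r|<a$ and bounded on the imaginary axis. By Plancherel's theorem,
$$\|U_t\mu\|_2^2=(2\pi)^{-n}\int_0^\infty r^{2\ell+n-1}e^{-tr^2}\,\Phi(ir)\,dr .$$
By Watson's lemma, the asymptotic expansion along $t=4^j\to\infty$ determines every Taylor coefficient of $\Phi$ at $0$. ∎

## B Proof of Lemma 2

For any signal, completing the square gives
$$\mathcal L(U_t\mu)(\xi)=e^{t\rho^2/2}\int\Big|\int H\Big(\xi+\frac{x-y}t\Big)G_t(x-y)\,e^{\xi\cdot y}d\mu(y)\Big|\,dx.\tag{4}$$
Now let $\mu$ be a density. Take a random vector with law $e^{\xi\cdot y-K(\xi)}d\mu(y)$ and subtract its mean to obtain $Y$. Its cumulants $\kappa_2,\kappa_3$ are the Euclidean derivatives $\partial^2K(\xi),\partial^3K(\xi)$.

Let $N$ be an independent standard Gaussian vector, and put $\eta=hY+\sqrt hN$. Write $R=K_{U_t\mu}-K-t\rho^2/2-\ell\log\rho$. Then (4) reads
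$$\rho^\ell e^{R}=\mathbb E\,\Big|\mathbb E\big[H(\xi+\eta-hY)\mid\eta\big]\Big|.\tag{5}$$

**Existence of the expansion.** Keep $\xi$ in a compact shell. Conditioning on $\eta$ multiplies the law of $Y$ by $e^{\eta\cdot y-h|y|^2/2}$, up to normalization. For small $|\eta|$ and small $h\ge0$, these conditional laws have a uniformly bounded exponential moment.

In that range, the inner expectation in (5) is smooth in $(\xi,\eta,h)$ and close to $H(\xi)\ne0$. Its norm is therefore smooth too. The remaining values of $\eta$ contribute $O(e^{-\epsilon/h})$ for some $\epsilon>0$, by the Cauchy–Schwarz inequality. The moments of $\eta$ are polynomials in $h$. Taylor's theorem thus gives an expansion of $R$ to every order in $h$, with coefficients smooth in $\xi$.

Derivatives of order $k$ of $K_{U_t\mu}$ are cumulants of the normalized measure $e^{\xi\cdot x}U_t\mu(x)\,dx$. The substitution $x\mapsto x+t\xi$ used in (4) bounds its $k$th moments by $O(t^k)$. We apply the inequality $\|f\|_{C^k}\lesssim\|f\|_{C^0}^{1/2}\|f\|_{C^{2k}}^{1/2}$ to a remainder of sufficiently high order. This shows that the expansion holds in every $C^k$.

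**The coefficients.** Let $e$ be a unit vector. Let $v,v^*$ be independent copies of $h$ times a centered vector with a bounded exponential moment. Split vectors into parts parallel and perpendicular to $e$. Up to terms of fourth order, the squared distance between the directions of $e+v$ and $e+v^*$ is
$$|v_\perp(1-v_\parallel)-v_\perp^*(1-v^*_\parallel)|^2.$$
Insert this into (1), take expectations, and take the square root. With $\lambda=\Lambda/(n-1)$, we get
$$|\mathbb EH(e+v)|=\mathbb E|e+v|^\ell-\tfrac\lambda2\,\mathbb E\big[|v_\perp|^2+(\ell-2)v_\parallel|v_\perp|^2\big]+O(h^4).\tag{6}$$

Let $\operatorname{tr}_\perp$ be the trace over $\omega^\perp$, and let a colon denote full contraction of tensors. Define
$$T=\operatorname{tr}_\perp\kappa_2,\qquad M(\xi)=\rho^{\ell-2}(\mathrm{Id}-\omega\omega^T),\qquad \bar Y=\mathbb E[Y\mid\eta].$$
Note that $\operatorname{tr}_\perp\kappa_3(\omega,\cdot,\cdot)=\partial_\rho T$. By homogeneity, we may apply (6) conditionally on $\eta$ at the point $\xi^*=\xi+\eta-h\bar Y$, with displacement $-h(Y-\bar Y)$. This gives
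$$\rho^\ell e^R=\mathbb E|\xi+\sqrt hN|^\ell-\tfrac\lambda2\Big(h^2\,\mathbb E\big[M(\xi^*):\operatorname{Cov}(Y\mid\eta)\big]-h^3(\ell-2)\rho^{\ell-3}\partial_\rho T\Big)+o(h^3).$$

Up to errors $O(h+|\eta|^2)$, we have $\bar Y=\kappa_2\eta$ and $\operatorname{Cov}(Y\mid\eta)=\kappa_2+\kappa_3\eta$. The law of total covariance gives $\mathbb E\operatorname{Cov}(Y\mid\eta)=\kappa_2-h\kappa_2^2+o(h)$. Therefore
$$\mathbb E\big[M(\xi^*):\operatorname{Cov}(Y\mid\eta)\big]=M:\kappa_2+h\big(\partial M:\kappa_3+\tfrac12\Delta_{\mathbb R^n}M:\kappa_2-M:\kappa_2^2\big)+o(h).$$
Direct differentiation gives, for a constant $c_1$,
$$\partial M:\kappa_3=(\ell-4)\rho^{\ell-3}\partial_\rho T,\qquad \tfrac12\Delta_{\mathbb R^n}M:\kappa_2=\rho^{\ell-4}\big((n-1)\partial_\rho^2K+c_1T\big).$$
Now take logarithms. Apart from radial terms independent of $\mu$, and for a constant $c_2$,
$$R=-\frac{\lambda h^2}{2}\frac{T}{\rho^{2}}+\frac{\lambda h^3}2\Big(\frac{\operatorname{tr}_\perp\kappa_2^2}{\rho^2}+\frac{2\partial_\rho T}{\rho^3}-\frac{(n-1)\partial^2_\rho K}{\rho^4}+\frac{c_2T}{\rho^4}\Big)+O(h^4).$$

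In polar coordinates, the tangential block of $\rho^2\kappa_2$ is $\nabla_0^2u_0+u_1\mathrm{Id}$, and the mixed block is $\nabla(u_1-(L+1)u_0)$. The quantity $\rho^4\operatorname{tr}_\perp\kappa_2^2$ is the sum of their squared norms, and $T=(n-1)\rho^{-2}u_1$. The two middle terms in the parentheses add up to $(n-1)\rho^{-6}$ times
$$\big[2(D-L-2)D-(D-L)(D-L-1)\big]K=u_2-3u_1-\theta u_0 .$$
These formulas give (2). ∎

## C Proof of Lemma 3

**Calculus of features.** On a given sphere, finitely many of the $u_i$ can be prescribed independently. Hence a feature $P$ has well-defined partial derivatives $\partial_iP$ with respect to $u_i$. They are tangential operators, and $dP[X]=\sum_i\partial_iP[D^iX]$.

The *order* of a feature or tangential operator is the largest $i$ such that it depends on $u_i$, or $0$ if there is none. Give $u_i$ weight $i$. The operator $\mathsf wP:=\sum_ii\,\partial_iP[u_i]$ multiplies each homogeneous component by its weight. Since $\rho\partial_\rho u_i=u_{i+1}-Lu_i$,
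$$DP=\sum_i\partial_iP[u_{i+1}]+P^\flat,\qquad P^\flat:=LP-\sum_i\partial_iP[Lu_i].\tag{7}$$
The map $\flat$ preserves weight, does not raise order, and annihilates linear features.

For $P,W\in\mathcal F$, any $b$ and any real $\tau$, the field
$$[\rho^\tau P,\ \rho^{-\tau}bW]=b\sum_i\partial_iW\big[(D+\tau)^iP\big]-\sum_i\partial_iP\big[(D-\tau)^i(bW)\big]\tag{8}$$
lies in $\mathfrak g$. It is a polynomial in $\tau$, so each of its coefficients lies in $\mathfrak g$.

**Step 1: $X_1,X_2,X_3\in\mathfrak g$.** For an observable $I$ at radius $r$ and a radial function $b$, the expression $e^{-2sb(r)}I(K+sb)$ is a polynomial in $s$ whose coefficients are observables. In particular, membership in $\mathcal O_r$ need only be checked for $s\ge0$.

Let $I\in\mathcal O_r$, let $\mu\sim\nu$ be densities of rate larger than $r$, and let $s\ge0$. For large $t=4^j$, the number
$$I\big(K_{U_t\mu}-\tfrac12(t-s)\rho^2\big)$$
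is unchanged when $\mu$ is replaced by $\nu$. We have $U_t\mu=U_{t-s}(G_s*\mu)$. By Lemma 2, with $K=K_\mu+s\rho^2/2$ and $h=1/(t-s)$, this number equals
$$I\big(K+\ell\log\rho+hX_1+h^2X_2+h^3X_3\big)+O(h^4).$$
Its coefficients of $h^0,\dots,h^3$, viewed as functionals of $K$, therefore belong to $\mathcal O_r$.

The coefficient of $h^0$ shows that translation by $\ell\log\rho$ preserves $\mathcal O_r$. By iteration and polynomial dependence, so does translation by any real multiple of $\log\rho$, and $\log\rho\in\mathfrak g$. We may thus replace $I$ by $I(\cdot-\ell\log\rho)$. Since $X_1$ does not depend on $K$, the next three coefficients become
$$X_1I,\qquad X_2I+\tfrac12X_1^2I,\qquad X_3I+X_2(X_1I)+\tfrac16X_1^3I .$$
They show in turn that $X_1$, $X_2$ and $X_3$ lie in $\mathfrak g$.

**Step 2: $1,u_1\in\mathcal F$.** For radial $b$ we have $[b,X_2]=-\frac\Lambda2\rho^{-4}b'$. Starting from $\log\rho$, we obtain $\rho^{-4k}\in\mathfrak g$ for all $k\ge1$. These functions span all finite jets at any radius $r$, and $dI[b]$ depends only on such a jet. Hence $1\in\mathcal F$.

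Next, $[b,X_3]$ equals $\Lambda\rho^{-6}b'u_1$ plus a radial function. So $u_1\in\mathcal F$, and therefore $\rho^{-6}Z\in\mathfrak g$.

With $P=u_1$, the coefficient of $\tau$ in (8) is $b(\mathsf w+1)W$. Thus $\mathcal F$ contains the homogeneous components of each of its elements.

**Step 3: splitting $Z$.** Suppose that $P$ has order at most $2$ and that $\partial_2P$ is a constant multiple of the identity. By (7), up to a radial multiple of $u_1$,
$$[bu_1,\beta P]=\beta b'\,\mathsf wP-b\beta'P-b\beta P^\flat.\tag{9}$$
Take $P=Z$, $\beta=\rho^{-6}$ and $b=\rho^6\gamma$. For every radial $\gamma$ we obtain
$$\gamma'\,\mathsf wZ+\gamma W\in\mathfrak g,\qquad W:=6\mathsf wZ+6Z-Z^\flat.\tag{10}$$

Now put $\gamma=\rho^\tau\gamma_0$ and bracket $\rho^{-\tau}u_1$ with (10). By (9), the coefficient of $\tau^2$ is
$$-\gamma_0(\mathsf w+1)\mathsf wZ=-\gamma_0(2Z_1+6Z_2).$$
Hence $Z_1,Z_2\in\mathcal F$, and (10) then gives $W\in\mathcal F$.

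The component of $W$ of weight two is $18Z_2-C^\flat(u_1,u_1)$. Its component of weight zero shows that $V:=\frac16Z_0^\flat-Z_0$ lies in $\mathcal F$. ∎

## D Proof of Lemma 4

Let $P,W\in\mathcal F$, and let $p$ exceed the order of $P$. The second sum in (8) does not contribute to the coefficient of $\tau^p$, so
$$\sum_{i\ge p}\binom ip\,\partial_iW[D^{i-p}P]\in\mathcal F.\tag{11}$$

**Closure under $\mathcal D$.** Put $C_1=C(u_1,\cdot)$. We claim that for each $j\ge2$ there is $W_j\in\mathcal F$ of order $j$ with
$$\partial_jW_j=\mathrm{Id},\qquad\partial_{j-1}W_j=jC_1 .$$
Start with $W_2=Z_2$. Given $W_j$, take the coefficient of $\tau$ in (8) with $P=Z_2$ and $W=W_j$. After removing the term $2b'W_j\in\mathfrak g$, we find that
$$W^+:=\sum_{i\geq1}i\,\partial_iW_j[D^{i-1}Z_2]+2DW_j+2C_1W_j\in\mathcal F.$$

By (7), if the highest partial derivative of a feature is the identity, then applying $D$ raises the order by one and leaves the two highest partial derivatives unchanged. The terms with $i\le j-2$ have order at most $j-1$. It follows that
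$$\partial_{j+1}W^+=(j+2)\mathrm{Id},\qquad \partial_jW^+=\big(2j+j(j-1)+2j+2\big)C_1=(j+1)(j+2)C_1 .$$
So $W_{j+1}=W^+/(j+2)$ has the required form.

For $P\in\mathcal F$, apply (11) with $W=W_j$, $p=j-1$ and $j$ large. It gives $j\,\mathcal DP\in\mathcal F$.

**Linear operations.** Suppose that $W\in\mathcal F$ has order at most $d$, where $d\ge1$. By (7), $\mathcal D^kW$ has order at most $d+k$, and $\partial_{d+k}(\mathcal D^kW)=\partial_dW$. Applying (11) with $p=d+k$ and $k$ large shows that
$$\partial_dW\ \text{ maps }\mathcal F\text{ into }\mathcal F.\tag{12}$$
We use this with $d=1$ and $W=\mathcal DV$, $Z_1$ and $C^\flat(u_1,u_1)$. Then $\mathcal F$ is preserved by
$$\Theta:=\partial_0V+C(V,\cdot),\qquad A_0:=\Gamma\big(\cdot,(L+1)u_0\big),\qquad A_1:=C^\flat(u_1,\cdot).$$

**Bilinear operations.** Let $A$ be a tangential operator that preserves $\mathcal F$ and has order at most $d$, where $d\ge1$. The commutator
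$$\mathcal DA-A\mathcal D=\sum_i\partial_iA[u_{i+1}-Lu_i]+(L+C_1)A-A(L+C_1)\tag{13}$$
is tangential and preserves $\mathcal F$. It has order at most $d+1$, and its derivative with respect to $u_{d+1}$ is $\partial_dA$.

Iterate this commutator $k$ times and apply the result to $P\in\mathcal F$, with $d+k$ larger than the order of $P$. We obtain an element of $\mathcal F$ of order at most $d+k$ whose derivative with respect to $u_{d+k}$ is $Q\mapsto(\partial_dA[Q])P$. By (12),
$$(\partial_dA[Q])P\in\mathcal F\qquad\text{for all }P,Q\in\mathcal F.$$
The choice $A=A_1$ gives $C^\flat$. By (13), the choice $A=\mathcal DA_0-A_0\mathcal D$ gives
$$B(P,Q):=\Gamma\big(P,(L+1)Q\big)+C(Q,A_0P)-A_0\,C(Q,P).\qquad∎$$

## E Proof of Lemma 5

**Step 1: two submersions with the same base.** All mixed moments agree, so the first and second components of any finite list of pairs have the same joint distribution. In particular, they have the same range and satisfy the same polynomial relations. If $d=0$, every pair consists of two equal constants.

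Otherwise, choose $d$ algebraically independent pairs $(\pi_i,\tilde\pi_i)$. The maps $\pi,\tilde\pi:\mathbb S\to\mathbb R^d$ have rank $d$ on dense open sets. Since $O(n)$ is compact, it suffices to match a finite list of pairs $(Q,\tilde Q)$. We include $\Gamma(\pi_i,\pi_j)$ and $\Delta\pi_i$ in the list.

For each $Q$, take a nonzero polynomial relation $F(\pi,Q)=0$ of least degree in $Q$. Then $\partial_QF(\pi,Q)\not\equiv0$. By Sard's theorem there is a point $\omega_0$ at which none of these derivatives vanishes, and for which $\pi(\omega_0)$ is a regular value of both maps. Choose $\tilde\omega_0$ at which $\tilde\pi$ and all $\tilde Q$ take the corresponding values. By the implicit function theorem, near these two points,
$$Q=f_Q\circ\pi,\qquad \tilde Q=f_Q\circ\tilde\pi$$
with the same function $f_Q$.

The functions $\Gamma(\pi_i,\pi_j)$ now define a metric on an open set $\Omega\subset\mathbb R^d$ for which both maps are local Riemannian submersions. We take the fibers connected. If $\mathbf H$ is their mean curvature vector, then
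$$\Delta(f\circ\pi)=(\Delta_\Omega f)\circ\pi-df(\pi_*\mathbf H).$$
So the two mean curvature fields project to the same field on $\Omega$.

Recall that a *basic* field is the horizontal lift of a field on $\Omega$. Call a quantity *shared* if, expressed in basic frames, it is constant along fibers and is the same for both submersions.

It suffices to find $O$ that maps a piece of one fiber of $\pi$ into the corresponding fiber of $\tilde\pi$ and matches the basic fields along it. Horizontal geodesics project to geodesics, so $\tilde\pi\circ O=\pi$ on an open set. Then $\tilde Q\circ O=Q$ by analyticity.

Let $S_X$ be the shape operator of the fibers, and let $A_XY$ be the vertical part of $\nabla_XY$. We use the following standard formulas [17, 10]; see also [19, Proposition 1.4]. For orthonormal basic $X,Y$ and vertical $v$,
$$\sec_\Omega(X,Y)=1+3|A_XY|^2,\qquad \langle\nabla_vX,Y\rangle=-\langle v,A_XY\rangle.\tag{14}$$
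Along a horizontal geodesic with unit velocity $X$, the covariant derivatives in the vertical and horizontal bundles satisfy
$$\dot S_X=S_X^2+\mathrm{Id}-A_XA_X^*,\qquad \dot A_X=2S_XA_X.\tag{15}$$
Let $e=n-1-d$ be the dimension of the fibers.

**Step 2: $e\le1$.** If $e=0$, choose $O$ to match the two points and their basic frames.

If $e=1$, let $T$ be a unit tangent to the fiber. By (14), the square of the two-form $\langle A_XY,T\rangle$ is shared. Hence the form itself is shared, after reversing $T$ on one fiber if necessary. The frames consisting of position, $T$ and a basic orthonormal frame then satisfy the same linear differential equation along both fibers. Matching their initial values gives $O$.

From now on $e\geq2$ and $n\le5$. So either $d=1$, in which case $A=0$, or $d=e=2$.

**Step 3: $A=0$ when $d=e=2$.** Suppose instead that $A_XY=aT$ on an open set, where $a>0$ and $T,N$ is a vertical orthonormal frame. Let $\alpha,\beta,\gamma$ be the values of the second fundamental form $\mathrm{II}$ on $(T,T)$, $(T,N)$ and $(N,N)$.

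By (14), $a$ is constant on fibers. The second equation in (15) gives $\alpha=\nabla a/(2a)$, so $\alpha$ and $\gamma=\mathbf H-\alpha$ are basic. The trace of the first equation shows that $\langle\beta,X\rangle^2$ is constant on fibers for every basic $X$. So $\beta$ is basic too.

Since $A_XA_X^*$ has rank one, (15) also shows that $\mathrm{II}$ is nonzero on some fiber. Work on that fiber, and identify $X,Y$ with $1,i\in\mathbb C$. Write $\nabla_TT=pN$ and $\nabla_NT=qN$ for its intrinsic connection. By (14), the normal connection acts on basic fields as $-ia$ along $T$ and as $0$ along $N$. The two Codazzi equations and the Ricci equation are therefore
$$p(\alpha-\gamma)+2q\beta=ia\beta,\qquad 2p\beta-q(\alpha-\gamma)=ia\gamma,\qquad -ap=\operatorname{Im}\big(\bar\beta(\alpha-\gamma)\big).$$

Multiplying the first by $\bar\beta$ and using the third gives $-ap^2=a|\beta|^2$. So $p=0$, $\beta=0$ and $q(\gamma-\alpha)=ia\gamma$. Since $\mathrm{II}\ne0$, this forces $\alpha\ne\gamma$, and so $q$ is constant.

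The Gauss equation now reads $-q^2=1+\langle\alpha,\gamma\rangle$. If $q=0$, then $\gamma=0$. If $q\neq0$, then $\langle\alpha,\gamma\rangle=|\gamma|^2$. Both cases contradict the Gauss equation.

**Step 4: $A=0$.** Basic fields are now parallel in the normal bundle of a fiber, so the shape operators commute. Choose an orthonormal basis with $\mathrm{II}(e_i,e_j)=\delta_{ij}\eta_i$. By (15), the derivative of $\operatorname{tr}S_X^k$ along a horizontal geodesic is
$$k\big(\operatorname{tr}S_X^{k+1}+\operatorname{tr}S_X^{k-1}\big).$$
Starting from $\mathbf H$, all these traces are shared. Unique factorization of $\prod_i(s-\langle\eta_i,X\rangle)$ shows that the $\eta_i$ are shared, with multiplicity. In particular, the $e_i$ may be chosen smoothly along a fiber.

By the Codazzi equation, $\langle\nabla_{e_i}e_j,e_k\rangle(\eta_j-\eta_k)$ is symmetric in $i,j,k$. It therefore vanishes unless $\eta_i,\eta_j,\eta_k$ are distinct.

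If there are at most two distinct $\eta_i$, their eigendistributions are parallel. The fiber is locally their product, and each factor of dimension at least two has constant curvature $1+|\eta_i|^2$.

If there are three, then $e=3$ and $d=1$, and we regard the $\eta_i$ as numbers. The only connection coefficients that can be nonzero are $c/(\eta_j-\eta_k)$ for distinct $i,j,k$, with a single function $c$. The Gauss equation gives
$$2c^2=(1+\eta_1\eta_2)(\eta_1-\eta_3)(\eta_2-\eta_3).$$
After reversing $e_1$ if necessary, the two fibers have orthonormal frames with the same constant structure coefficients.

In either case there is a local isometry between the fibers that preserves $\mathrm{II}$ and the normal connection, when basic fields are identified. By the fundamental theorem of submanifolds, it is the restriction of the required $O$. ∎

## F Proof of Theorem 6

By Lemma 1 with $r=0$, the masses agree. Normalize both densities to have mass one and mean zero. Then $K=K_\mu$ and $\tilde K=K_\nu$ are $O(\rho^2)$.

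Let $\mathcal V$ be the span of the pairs $\rho^k(P[K],P[\tilde K])$ with $k\in\mathbb Z$ and $P\in\mathcal F$. Its elements are Laurent series in $\rho$ whose coefficients are pairs of polynomial functions on $\mathbb S$. The space $\mathcal V$ is closed under the operations of Lemma 4, and the equality of weighted integrals in (3) holds for all its elements. Let $\mathcal V_0$ consist of the values at $\rho=0$ of the elements without a pole.

**Step 1: finding the rotation.** Letting $\rho\to0$ in (3) gives $\int P=\int\tilde P$ for $(P,\tilde P)\in\mathcal V_0$. At $\rho=0$, the operator $\mathcal D$ reduces to $L$. Thus $\mathcal V_0$ is closed under $L$, and hence under every $\Pi_m$. It is also closed under $C^\flat$ and $\Gamma(\cdot,(L+1)\cdot)$.

We claim that $\mathcal V_0$ is closed under $\Gamma$. It suffices to consider spherical harmonics $P,Q$. If one of their degrees differs from $1$, the operation $\Gamma(\cdot,(L+1)\cdot)$ gives the claim. If both degrees are $1$, then $PQ+\Gamma(P,Q)$ is constant and $\Pi_0\Gamma(P,Q)=(n-1)\Pi_0(PQ)$. Hence
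$$C^\flat(P,Q)=\frac4{n-1}\,\Pi_0\Gamma(P,Q)+\frac{2(n-2)}{(n-1)^2}\,\Pi_2\Gamma(P,Q).$$
Both coefficients are nonzero because $n\ge3$, so the claim follows.

If $P_1$ is a spherical harmonic of degree $m\ge1$, integration by parts gives
$$m(m+n-2)\int P_1\cdots P_k=\sum_{i=2}^k\int\Gamma(P_1,P_i)\prod_{j\ne1,i}P_j .$$
Pairs of degree zero consist of equal constants. By induction on $k$, the two components of any product of elements of $\mathcal V_0$ have equal integrals. By the product rule, the algebra $\mathcal A$ generated by $\mathcal V_0$ is closed under $\Delta$.

In case (ii), let $\Sigma$ be the covariance matrix of $\mu$. The value of $\rho^{-2}u_1[K]$ at $0$ is $\frac12(2+L)(\omega^T\Sigma\omega)$, and $2+L$ is invertible in degrees $0$ and $2$. So $\omega^T\Sigma\omega$ is a first component of $\mathcal A$. Applying $\Gamma$ repeatedly gives every $\omega^T\Sigma^k\omega$, and hence all squared coordinates in an eigenbasis. Thus $d=n-1$.

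Lemma 5 therefore applies in both cases. Features commute with $O(n)$. After applying an orthogonal map to $\nu$, we may assume that every pair in $\mathcal V_0$ has equal components.

**Step 2: $K=\tilde K$.** Suppose not. Then $K-\tilde K=\rho^iF+O(\rho^{i+1})$ for some $i\ge2$, with $\Pi_mF\ne0$ for some $m$. Call $(W,\tilde W)\in\mathcal V$ a *witness* if both components are $O(\rho)$ and
$$W-\tilde W=\rho^iF^*+O(\rho^{i+1}),\qquad\Pi_mF^*\ne0.$$
If $m\ge2$, the feature $V$ gives a witness, since $\theta_m\ne0$. If $m\le1$, the feature $u_1$ gives one, since $i+L_m\ne0$.

The coefficients of $\mathcal D-D$ and $\Theta-\theta$ are $O(\rho^2)$, and their values at $K$ and $\tilde K$ differ by $O(\rho^i)$. So on a witness, $\mathcal D$ multiplies $\Pi_mF^*$ by $i+L_m$, and $\Theta$ multiplies it by $\theta_m$.

Let $\rho^j$ be the lowest power occurring in a witness, and suppose that $j<i$. Its coefficient is the same in both components. Choose a degree $k$ occurring in that coefficient, and proceed as follows.

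- If $k=0$, subtract the corresponding multiple of $\rho^j(1,1)$.
- If $k\ge1$ and $\theta_k\ne\theta_m$, apply $\Theta-\theta_k$.
- Otherwise $k=m$ or $(k,m)=(1,0)$, so $j+L_k<i+L_m$. Apply $\mathcal D-(j+L_k)$.

The result is again a witness. Degree $k$ has been removed from the coefficient of $\rho^j$, no new degree appears there, and no lower power appears.

After finitely many steps, we reach a witness that is $O(\rho^i)$. Dividing it by $\rho^i$ gives a pair in $\mathcal V_0$ with unequal components, which is a contradiction. Thus $K=\tilde K$ and $\mu=\nu$. ∎

## G Proof of Theorem 7

Invariance was noted in Section 5.1. Conversely, let $\mu\sim\nu$. If one signal is zero, then so is the other. Otherwise, Theorem 6 shows that $U_t\mu$ and $U_t\nu$ are congruent densities for all large $t=4^j$. So there are $a_t\in\mathbb R^n$ and $O_t\in O(n)$ with
$$\mathcal L(U_t\mu)(\xi)=e^{a_t\cdot\xi}\,\mathcal L(U_t\nu)(O_t\xi).$$

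In the integral in (4), replace $H(\xi+(x-y)/t)\,G_t(x-y)$ by $H(\xi)G_t(x)$. The error is $O(t^{-1/2})$, uniformly for $\xi$ in a small ball. Therefore
$$e^{-t\rho^2/2}\mathcal L(U_t\mu)(\xi)\longrightarrow\rho^\ell|\mathcal L\mu(\xi)|$$
uniformly on that ball, and likewise for $\nu$.

Pass to a subsequence with $O_t\to O$. Then $a_t\cdot\xi$ converges on the dense open subset where both limits are nonzero, so $a_t$ tends to some $a$. The analytic functions $\mathcal L\mu(\xi)$ and $e^{a\cdot\xi}\mathcal L\nu(O\xi)$ thus have equal squares on a ball. Hence they agree up to one global sign. ∎

## H Proof of Example 1

Put $q=|a|^2+|b|^2$, $q_1=|a|^2-|b|^2$ and $q_2=2a\cdot b$. Then $P=q^2-2(q_1^2+q_2^2)$. For given $|x|$ and $q$, it takes exactly the values in $[-q^2,q^2]$. The $q_i$ are harmonic, and their gradients are orthogonal with squared length $4q$. It follows that
$$\Delta_{\mathbb R^n}P=0,\qquad|\partial P|^2=16q^3,\qquad \partial P\cdot\partial q=\partial P\cdot\partial|x|^2=8P.$$

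Call $F(|x|^2,q,P)$ and $F(|x|^2,q,-P)$ *twins* when $F$ is continuous. By these identities, the Laplacian maps polynomial twins to polynomial twins. Spherical means of polynomials are finite series in the Laplacian, so spherical means preserve polynomial twins. By the Weierstrass theorem they preserve all twins.

Consequently, Gaussian convolution preserves bounded twins, and the Laplacian preserves smooth twins. Taking spherical means at the origin shows that integrable twins have equal integrals.

By (1), $|H(\partial)u|^2$ is a fixed linear combination of terms $\Delta_{\mathbb R^n}^i\big(\Delta_{\mathbb R^n}^ju\cdot\Delta_{\mathbb R^n}^ku\big)$. Every scattering layer therefore preserves bounded twins. Since $f_+$ and $f_-$ are twins, their coefficients agree.

Both densities are even, so a congruence would fix the origin and be linear. The zero set of $f_+$ contains the three-dimensional subspace $\{b=c=0\}$. The zero set of $f_-$ is $\{c=0,\ |a|=|b|,\ a\cdot b=0\}$. A three-dimensional subspace of it would be the graph of a map of $\mathbb R^3$ that is both orthogonal and skew-symmetric. No such map exists. ∎

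## I Proof of Theorem 9

Put $d_{ab}=|x_a-x_b|^2$. For a multi-index $k=(k_a)$ over the atoms, define
$$Q(k)=\tfrac12\sum_{a,b}k_ak_bd_{ab},\qquad T_c(k)=\sum_bk_bd_{cb}.$$
Let $\Psi(x)=H(x)e^{-|x|^2/2}$. For even $q$, expanding the power and completing the square gives
$$\int\Big|\sum_az_a\Psi(x-\tau x_a)\Big|^qdx=q!\sum_{|k|=q}\frac{z^k}{k!}\,p_k(\tau)\,e^{-\tau^2Q(k)/2q},$$
where each $p_k$ is a polynomial with $p_k(0)=\|\Psi\|_q^q$.

The data give this entire function at the points $\tau=(4^j+s)^{-1/2}$, so they determine it. The functions $\tau^ie^{-c\tau^2}$ are linearly independent. Hence the data determine the measure $\sum_{|k|=q}(z^k/k!)\,\delta_{Q(k)}$.

Now let $\vec c=(c_1,\dots,c_r)$ be a list of distinct atoms, and let $k$ be supported off that list. The *label* of $(\vec c,k)$ is the tuple
$$\big((z_{c_i})_i,\ (d_{c_ic_j})_{i,j},\ (T_{c_i}(k))_i,\ Q(k)\big).$$
Let $M_{r,q}$ be the sum of the point masses $z^k/k!$ at these labels, over all such $(\vec c,k)$ with $|k|=q$. We know $M_{0,q}$ for even $q$. We claim that the $M_{r,q}$ for large even $q$ determine $M_{r+1,p}$ for all $p\ge0$.

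Let $e_c$ be the unit multi-index at the atom $c$. If $k=(q-p)e_c+k^*$ with $k_c^*=0$ and $|k^*|=p$, then
$$Q(k)=(q-p)T_c(k^*)+Q(k^*),\qquad T_{c_i}(k)=(q-p)d_{cc_i}+T_{c_i}(k^*).\tag{16}$$
So each triple $(\vec c,c,k^*)$ defines a label that is an affine function of $q$.

Fix an affine function $\alpha(q)$. If $(\vec c,k)$ has label $\alpha(q)$, then $Q(k)=O(q)$. Let $k_c$ be the largest entry of $k$. It is at least $q$ divided by the number of atoms, and
$$Q(k)\ge k_c(q-k_c)\min_{a\ne b}d_{ab}.$$
Thus $q-k_c$ is bounded independently of $q$, and only finitely many triples can contribute. For large $q$ it follows that
$$q!\,M_{r,q}(\{\alpha(q)\})=\sum z_c^{\,q-p}\,q(q-1)\cdots(q-p+1)\,\frac{z^{k^*}}{k^*!},$$
where the sum runs over the triples whose affine function is $\alpha$.

The sequences $z^q\,q(q-1)\cdots(q-p+1)$, for distinct pairs $(z,p)$ with $z>0$, are linearly independent on the large even integers. We therefore recover the total of $z^{k^*}/k^*!$ over the triples with given $(\alpha,z_c,p)$. By (16), specifying $(\alpha,z_c,p)$ is the same as specifying $p$ and the label of $((\vec c,c),k^*)$. This proves the claim.

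By induction, every $M_{r,0}$ is known. The largest $r$ with $M_{r,0}\ne0$ is the number of atoms. Any point in the support of that measure lists all the charges and all the mutual distances, which determine the molecule up to isometry. ∎
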